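\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\req}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\dd}{\textrm{d}}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\nrm}[1]{\|{#1}\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minority Games with evolving timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Minority Game in which speculators slowly select their reaction rate and score memory by past performance, coin tossing being one of their options. They face non-adaptive producers with stationary, mixing demand. For large populations and long times, we prove that the game becomes unpredictable on time average if and only if a mixture of the available timescales reproduces the optimal linear forecast of the order flow. The fluctuations and the surviving distribution of finite memories are then explicit. The condition holds whenever the producers' autocorrelation is a mixture of decaying exponentials and all memories are available at a reaction rate of at least one. If this autocorrelation behaves as $k^{-\gamma}$, $0<\gamma<1$, selection produces memory lengths with tail $\tau^{-(1+\gamma)/2}$ and a price impact decaying as $k^{-(1-\gamma)/2}$.
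\end{abstract}

\maketitle

\section{Introduction}

Several models of volatility assume that traders are spread over a wide range of timescales \cite{Muller,LynchZumbach,BorlandBouchaud}. Mosetti, Challet and Zhang \cite{MCZ} used the Minority Game (MG) \cite{CZ} to ask which timescales are advantageous. They compared the gains of groups of fixed size, and found for instance that slow reaction and short memory tend to pay when there is no public information. This raises a further question: if successful timescales attract more agents, which ones remain, and what market do they produce?

The question is tied to a puzzle of market microstructure. Order flow has an autocorrelation decaying as $k^{-\gamma}$ with $\gamma<1$, yet prices are hardly predictable \cite{LilloFarmer,BGPW}. In a linear model this requires the impact of an order to decay with the exponent $(1-\gamma)/2$ \cite{BGPW}. Ref.~\cite{BKP} argued informally that this balance is self-organised. Later works derive such kernels from absence of arbitrage \cite{JR}, or from an equilibrium between agents who know the statistics of the flow \cite{Vodret}. Others take a distribution of horizons as given and ask when it is compatible with efficiency \cite{BB,LR}. The relation between the exponents is still described as a fine tuning \cite{SFK}. Whether competition between simple rules actually leads to efficiency is the main problem of market ecology, where it has been studied in examples and by simulation \cite{Farmer,SCF}.

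Here we add slow selection and non-adaptive producers to the heterogeneous-memory game of Ref.~\cite{MCZ}. Theorem~\ref{th:main} gives a necessary and sufficient condition for the time-averaged predictability to vanish in the large population limit, and identifies the surviving finite memories. Theorem~\ref{th:split} shows that the condition holds for a broad class of order-splitting producers, provided that all memories are available at a reaction rate of at least one. If these producers have long memory, a power-law distribution of horizons and the exponent $(1-\gamma)/2$ both result from selection. To our knowledge this is the first proof that an adaptive population reaches this state. All agents play $\pm1$, none knows the statistics of the flow, and the initial population may be unstable.

The proof adapts the positive-real argument for self-tuning regulators \cite{Ljung,GRC}, and uses the standard regret bound for exponential weights \cite{CBL}. In adaptive control, positivity is an extra hypothesis on the noise. The point here is that it holds automatically for mixtures of exponential memories, where it is the stability condition of the MG, and that it survives the saturation of the agents' response.

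\section{The game}

\subsection{Speculators and producers}

There are $N$ speculators and $M=\lfloor\phi N\rfloor$ producers, with $\phi>0$ fixed. At time $t=0,1,\dots$ they play $a_i(t)=\pm1$ and $\xi_j(t)=\pm1$ respectively. The outcome
\be
A(t)=\sum_{i=1}^Na_i(t)+\sum_{j=1}^M\xi_j(t)
\ee
is read as a price change, and action $a$ earns $-aA(t)$.

As in Ref.~\cite{MMM}, producers do not adapt. Their actions are independent copies of a stationary sequence $\xi(t)=\pm1$ with mean zero and autocorrelation $c(k)=\E\,\xi(0)\xi(k)$. We assume throughout that $\xi$ is absolutely regular. This means that the total variation distance $\vartheta(n)$ between the joint law of $(\xi(t))_{t\le0}$ and $(\xi(t))_{t>n}$ and the product of their laws tends to zero. No rate is required, so that long memory is allowed.

A type of speculator is a pair $\theta=(\Gamma,\lambda)$, made of a reaction rate $\Gamma\ge0$ and a forgetting rate $\lambda\in[0,1]$. Its memory length is $1/\lambda$. Following Refs.~\cite{Marsili,MCZ}, it plays $+1$ with probability $(1+m_\theta(t))/2$, where
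\be\label{score}
m_\theta(t)=\tanh(\Gamma\Delta_\lambda(t)),\qquad
\Delta_\lambda(t+1)=(1-\lambda)\Delta_\lambda(t)-\frac{A(t)}{N},\qquad \Delta_\lambda(0)=0 .
\ee
Types with $\Gamma=0$ toss a coin.

\subsection{Selection}

Types are ranked by their virtual gains, as strategies are in the canonical MG:
\be\label{selection}
U_\theta(t+1)=U_\theta(t)-m_\theta(t)\frac{A(t)}{N},\qquad U_\theta(0)=0,\qquad
\pi_t(\dd\theta)\propto e^{\beta U_\theta(t)}\pi_0(\dd\theta).
\ee
At each step every speculator independently draws a type from the probability measure $\pi_t$, and then an action. The $a_i(t)$ are therefore conditionally independent, with mean $m(t)=\int m_\theta(t)\,\pi_t(\dd\theta)$. Equation~\req{selection} is a replicator dynamics, close to the choice between predictors of Ref.~\cite{BH}.

The initial distribution $\pi_0$ does not depend on $N$. We assume that its support $\Theta$ is compact and that $\pi_0(\Gamma=0)>0$, and denote by $\bar\Gamma$ the largest reaction rate in $\Theta$. The selection rate $\beta>0$ and the duration $T$ of the game depend on $N$. Limits are taken as $N\to\infty$.

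For a random sequence $X$ we write $\avg{X}=T^{-1}\sum_{t=0}^{T-1}\E X(t)$ and $\nrm{X}=\avg{X^2}^{1/2}$. In convolutions, sequences are set to zero at negative times. The fluctuations and the predictability are
\be
\sigma^2=\avg{A^2},\qquad H=\big\langle\,\E[A(t)\,|\,A(0),\dots,A(t-1)]^2\big\rangle .
\ee
Thus $H$ accounts for every forecast based on past outcomes, linear or not.

\subsection{Order flow}

It is convenient to rescale:
\be
x=\frac{A}{\sqrt N}=u+w,\qquad u=\sqrt N\,m,\qquad w=\zeta+\eta,\qquad
\zeta=\frac{\sum_j\xi_j}{\sqrt N},\qquad \eta=\frac{\sum_i(a_i-m)}{\sqrt N}.
\ee
We call $w$ the order flow; $u$ is the systematic response of the speculators. Given the whole trajectory of the producers and all earlier actions, $\eta(t)$ has mean zero and variance $1-m(t)^2$. In particular $\nrm{w}^2\le1+\phi$.

An absolutely regular sequence is purely non-deterministic, so $\xi$ has a spectral density $S_\xi$, normalised by $c(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\omega}S_\xi\,\dd\omega$. Put $S=1+\phi S_\xi$ and
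\be\label{outer}
\sigma_*^2=\exp\int_{-\pi}^{\pi}\ln S(\omega)\,\frac{\dd\omega}{2\pi},\qquad
\psi(z)=\sum_{k\ge0}\psi_kz^k=\exp\int_{-\pi}^{\pi}\frac{z}{e^{i\omega}-z}\ln S(\omega)\,\frac{\dd\omega}{2\pi}.
\ee
We use the following facts of Kolmogorov--Szeg\H{o} prediction theory \cite{Doob}. The $\psi_k$ are real and square summable, $\psi_0=1$, and $S=\sigma_*^2|\psi(e^{i\omega})|^2$ almost everywhere. A stationary Gaussian sequence with spectral density $S$ equals $\sum_k\psi_k\varepsilon(t-k)$, where its prediction errors $\varepsilon(t)$ are independent with variance $\sigma_*^2$. Moreover $\psi>0$ on $(-1,1)$, and $S\ge1$ implies
\be\label{floor}
|\psi(z)|\ge1/\sigma_*\qquad(|z|<1).
\ee

Finally, define
\be
L_\lambda X(t)=\sum_{k\ge1}(1-\lambda)^{k-1}X(t-k),\qquad f_\Gamma(z)=\sqrt N\tanh(\Gamma z/\sqrt N),
\ee
so that $\sqrt N m_\theta=-f_\Gamma(L_\lambda x)$. To a measure $\pi$ on types we attach
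\be
v_\pi=\int f_\Gamma(L_\lambda x)\,\dd\pi,\qquad
K_k(\pi)=\int\Gamma(1-\lambda)^{k-1}\dd\pi\quad(k\ge1),\qquad
\kappa(\pi)=\int\frac{\Gamma}{2-\lambda}\,\dd\pi .
\ee
Then $u(t)=-v_{\pi_t}(t)$, and $K(\pi)$ is the linear response kernel of the population $\pi$.

\section{Frozen timescales}

We begin with a bound on what a type can lose against an arbitrary sequence of outcomes. It is a multiplier inequality of the kind used for odd monotone feedback in Refs.~\cite{OY,ZF}.

\begin{lemma}\label{le:passive}
For every real sequence $y$, every type and all $N$ and $T$,
\be
\sum_{t<T}y(t)\,f_\Gamma(L_\lambda y(t))\ge-\frac{\Gamma}{2-\lambda}\sum_{t<T}y(t)^2 .
\ee
\end{lemma}

\begin{proof}
Let $Y=L_\lambda y$ and $Y^\pm(t)=Y(t+1)\pm Y(t)$. Then $Y(0)=0$ and
\be\label{split}
y=(1-\lambda/2)\,Y^-+(\lambda/2)\,Y^+ .
\ee
The function $F(z)=\int_0^zf_\Gamma$ is even and non-negative, with $0\le F''\le\Gamma$. Taylor's formula gives the first inequality below, and convexity between $Y(t)$ and $-Y(t+1)$ gives the second:
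\begin{align*}
Y^-(t)f_\Gamma(Y(t))&\ge F(Y(t+1))-F(Y(t))-\tfrac\Gamma2\,Y^-(t)^2,\\
Y^+(t)f_\Gamma(Y(t))&\ge F(Y(t))-F(Y(t+1)).
\end{align*}
Combining them with the weights of Eq.~\req{split} and summing over $t<T$,
\[
\sum y\,f_\Gamma(Y)\ge(1-\lambda)F(Y(T))-\tfrac\Gamma2(1-\lambda/2)\sum(Y^-)^2 .
\]
Since $\sum Y^-Y^+=Y(T)^2\ge0$, Eq.~\req{split} also gives $\sum y^2\ge(1-\lambda/2)^2\sum(Y^-)^2$, and the claim follows.
\end{proof}

The meaning of $\kappa$ appears in the original game of Ref.~\cite{MCZ}, which has no producers and where a fraction $\phi_g$ of the agents keeps the type $(\Gamma_g,\lambda_g)$ for ever. Let $\pi$ be this distribution of types. Then $x=\eta-v_\pi$, where $\eta$ is conditionally centred with variance at most one. Lemma~\ref{le:passive} gives $(1-\kappa)\nrm{x}^2\le\avg{x(x+v_\pi)}=\avg{\eta^2}\le1$. Hence, for all $N$ and $T$,
\be\label{frozen}
\frac{\sigma^2}{N}\le\frac1{1-\kappa}\qquad\text{if}\qquad\kappa=\sum_g\frac{\phi_g\Gamma_g}{2-\lambda_g}<1 .
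\ee
If instead $\kappa>1$, the function $1+\sum_g\phi_g\Gamma_g/(z-1+\lambda_g)$ is negative at $z=-1$ and tends to $1$ as $z\to-\infty$. It has a zero $z<-1$, which is an eigenvalue of the noiseless dynamics linearised at $\Delta=0$. Thus $\kappa=1$ is the stability threshold for any mixture of memories. It contains the conditions $\sum_g\phi_g\Gamma_g<2$ and $\Gamma+\lambda<2$, found in Ref.~\cite{MCZ} for perfect memory and for a single type.

\section{Evolving timescales}

We now let selection act. Write $D(\cdot|\cdot)$ for relative entropy.

\begin{theorem}\label{th:main}
In the game of Section~II, let $\beta\to0$.

(a) If $\beta T/N\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(i)] some probability measure $\pi_*$ on $\Theta$ satisfies $K_k(\pi_*)=\psi_k$ for all $k\ge1$;
\item[(ii)] $H/N\to0$;
\item[(iii)] $\liminf H/N=0$.
\end{enumerate}
In that case $\sigma^2/N\to\sigma_*^2$, and for every continuous function $h$ on $[0,1]$ with $h(0)=0$,
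\be\label{survive}
\Big\langle\,\Big|\int\Gamma h(\lambda)\,\dd\pi_t-\int h\,\dd\nu\Big|\,\Big\rangle\to0,
\ee
where $\nu$ is the unique finite measure on $[0,1]$ with $\int(1-\lambda)^{k-1}\dd\nu=\psi_k$ for all $k\ge1$.

(b) Every $\pi_*$ as in (i) has $\kappa(\pi_*)\le1-1/\sigma_*$. If $\beta T/N\to s\in(0,\infty)$, then
\be\label{rate}
\limsup\frac HN\le\frac{D(\pi_*|\pi_0)}{(1-\kappa(\pi_*))\,s}.
\ee
\end{theorem}

In words, efficiency is reached whenever the available timescales can express the optimal forecast. The criterion depends on $\pi_0$ only through its support. The limit $\nu$, which is the distribution of forgetting rates weighted by reaction rates, does not depend on $\pi_0$ at all. The next three subsections prove the theorem.

\subsection{Fluctuations and predictability}

The flow $w$ is not Gaussian, and its law depends on the speculators' behaviour. The following lemma, proved in the appendix, deals with both difficulties. Let $V(t)$ be independent uniform variables on $(-1,1)$, independent of the game. Let $\F_t$ be generated by the $A(t')$ and $V(t')$ with $t'<t$. Conditioning on $\F_t$ in the definition of $H$ does not change its value.

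\begin{lemma}\label{le:gauss}
Let the speculators' common mean action $m(t)$ be any function of past outcomes. Suppose that along a sequence of values of $N$ we have $T\to\infty$ and $\nrm{u}$ bounded. Then there are centred Gaussian variables $g(t)$ of variance $\sigma_*^2$, with $g(t)$ independent of $\F_t$ and $\F_{t+1}$-measurable, such that along this sequence
\be\label{wold}
w(t)=\sum_{k\ge0}\psi_kg(t-k)+\delta(t),\qquad\nrm{\delta}\to0 .
\ee
\end{lemma}

The $g(t)$ are in particular mutually independent. When the lemma applies, we can write
\be\label{y}
x=y+g+\delta,\qquad y(t)=u(t)+\sum_{k\ge1}\psi_kg(t-k).
\ee
Here $y(t)$ is $\F_t$-measurable and $\nrm{y}$ is bounded. Therefore
\be\label{Hs}
\frac HN=\nrm{y}^2+o(1),\qquad\frac{\sigma^2}N=\sigma_*^2+\frac HN+o(1).
\ee
Since bounded $\nrm{x}$ implies bounded $\nrm{u}$, this also shows that no common mixed strategy based on past outcomes can achieve fluctuations below $\sigma_*^2$ in the limit.

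\subsection{Approach to efficiency}

Put $s_N=\beta T/N$. For every probability measure $\pi$ on $\Theta$,
\be\label{regret}
\avg{x\,(u+v_\pi)}\le\frac{D(\pi|\pi_0)}{s_N}+\frac\beta2\nrm{x}^2 .
\ee
This is the usual regret bound \cite{CBL}, and we recall its proof. Let $\mathcal Z_t=\int e^{\beta U_\theta(t)}\dd\pi_0$. The increment of $U_\theta$ at time $t$ is at most $|x(t)|/\sqrt N$ in modulus, and its $\pi_t$-average is $-x(t)u(t)/N$. Hoeffding's lemma gives
\[
\ln(\mathcal Z_{t+1}/\mathcal Z_t)\le-\beta x(t)u(t)/N+\beta^2x(t)^2/(2N).
\]
Jensen's inequality gives $\ln\mathcal Z_T\ge(\beta/N)\sum_{t<T}x(t)v_\pi(t)-D(\pi|\pi_0)$. Comparing the two yields Eq.~\req{regret}.

Equation~\req{regret} says that no fixed population would have earned much more than the actual one. We now show that a population whose kernel is close to $\psi$ would have earned more by a fixed fraction of $H/N$. Call a probability measure $\pi$ {\em admissible} if $D(\pi|\pi_0)<\infty$, $\kappa(\pi)<1$, and $\pi$ is carried by
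\[
B_\eps=\{\lambda\ge\eps\}\cup\{\Gamma=0\}
\]
for some $\eps>0$. Put $d(\pi)^2=\sum_{k\ge1}(K_k(\pi)-\psi_k)^2$.

\begin{lemma}\label{le:key}
Let $\beta\to0$, $s_N\to s\in(0,\infty]$, and let $\pi$ be admissible. Then $\nrm{u}$ is bounded, $y_\infty=\limsup\sqrt{H/N}$ is finite, and
\be\label{key}
(1-\kappa(\pi))\,y_\infty^2\le\sigma_*\,d(\pi)\,y_\infty+D(\pi|\pi_0)/s .
\ee
\end{lemma}

\begin{proof}
Since $u=x-w$, Lemma~\ref{le:passive} gives
\[
\avg{x(u+v_\pi)}\ge(1-\kappa(\pi))\nrm{x}^2-\sqrt{1+\phi}\,\nrm{x}.
\]
By Eq.~\req{regret} and $\beta\to0$, the norm $\nrm{x}$ is bounded. So is $\nrm{u}$, and Lemma~\ref{le:gauss} applies.

Only types with $\lambda\ge\eps$ and $\Gamma\le\bar\Gamma$ contribute to $v_\pi$, and for these $\nrm{L_\lambda X}\le\nrm{X}/\eps$. Hence $\nrm{u+v_\pi}$ is bounded. As $u(t)+v_\pi(t)$ is $\F_t$-measurable, it is orthogonal to $g(t)$, and
\be\label{xy}
\avg{x(u+v_\pi)}=\avg{y(u+v_\pi)}+o(1).
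\ee

For such a type let $Y=L_\lambda y$ and $Z=L_\lambda g$. From $f_\Gamma'(z)=\Gamma-\Gamma\tanh^2(\Gamma z/\sqrt N)$ we get
\[
|f_\Gamma(L_\lambda x)-f_\Gamma(Y)-\Gamma Z|\le\Gamma|L_\lambda\delta|+\Gamma|Z|J,\qquad
J=\min\{1,\Gamma^2(|Y|+|Z|)^2/N\}.
\]
Each $Z(t)$ is centred Gaussian with variance at most $\sigma_*^2/\eps$, and $\avg{J^4}\le\avg{J}=O(1/N)$. Therefore $\nrm{ZJ}^4\le\avg{Z^4}\avg{J^4}\to0$. The right-hand side thus tends to zero in norm, uniformly over these types. Integrating over $\pi$ and using the definition of $y$,
\[
u(t)+v_\pi(t)=y(t)+\int f_\Gamma(L_\lambda y(t))\,\dd\pi+\sum_{k\ge1}(K_k(\pi)-\psi_k)\,g(t-k)
\]
up to a term of vanishing norm. The last sum has norm at most $\sigma_*d(\pi)$. We multiply by $y$ and apply Lemma~\ref{le:passive} again, this time to the sequence $y$:
\[
\avg{y(u+v_\pi)}\ge(1-\kappa(\pi))\nrm{y}^2-\sigma_*d(\pi)\nrm{y}-o(1).
\]
Equations~\req{Hs}, \req{regret} and \req{xy} now give Eq.~\req{key}.
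\end{proof}

Assume (i). Summing the series,
\[
\psi(z)=1+\int\frac{\Gamma z}{1-(1-\lambda)z}\,\dd\pi_* .
\]
Letting $z\downarrow-1$ and using Eq.~\req{floor} together with $\psi>0$, we find
\be\label{automatic}
1-\kappa(\pi_*)=\lim_{z\downarrow-1}\psi(z)\ge1/\sigma_* .
\ee
A population that forecasts optimally is therefore always on the stable side of the threshold \req{frozen}.

It remains to approximate $\pi_*$ by admissible measures. Since $\psi_k\to0$, the set $\{\lambda=0,\Gamma>0\}$ is $\pi_*$-null, so $\pi_*(B_\eps)\to1$ as $\eps\to0$. Let $\pi^\eps$ be $\pi_*$ conditioned on $B_\eps$. The numbers $\pi_*(B_\eps)K_k(\pi^\eps)$ are non-negative and increase to $\psi_k$. Dominated convergence gives $d(\pi^\eps)\to0$ and $\kappa(\pi^\eps)\to\kappa(\pi_*)$. It also gives $D(\pi^\eps|\pi_0)\to D(\pi_*|\pi_0)$ when the latter is finite. Lemma~\ref{le:key} then proves part (b).

For (i)$\Rightarrow$(ii) the entropy may be infinite, and we modify $\pi^\eps$. Cover the compact set $\Theta\cap\{\lambda\ge\eps\}$ by finitely many open balls of radius $\eps'<\eps/2$ centred in it. Each has positive $\pi_0$-mass. Split the part of $\pi^\eps$ on $\{\Gamma>0\}$ into pieces carried by these balls, and replace each piece by the same mass of $\pi_0$ conditioned on its ball. Replace the part on $\{\Gamma=0\}$ by the same mass of $\pi_0$ conditioned on $\{\Gamma=0\}$.

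The resulting measure has a bounded density with respect to $\pi_0$ and is carried by $B_{\eps/2}$. On $\Theta\cap\{\lambda\ge\eps/2\}$, both $\Gamma/(2-\lambda)$ and the $\ell^2$-valued map $\theta\mapsto(\Gamma(1-\lambda)^{k-1})_{k\ge1}$ are uniformly continuous. Taking $\eps$ and then $\eps'$ small, we obtain admissible measures with $d\to0$ and $\kappa\to\kappa(\pi_*)<1$. Lemma~\ref{le:key} with $s=\infty$ gives $y_\infty=0$. This proves (ii), and $\sigma^2/N\to\sigma_*^2$ follows from Eq.~\req{Hs}.

\subsection{Surviving timescales}

Clearly (ii) implies (iii). Suppose now that $H/N\to0$ along a sequence of values of $N$, to which we restrict ourselves. Since $x-\E[x|\F_t]=w-\E[w|\F_t]$, we have $\nrm{x}\le\sqrt{H/N}+\nrm{w}$. Lemma~\ref{le:gauss} therefore applies, and $\nrm{y}\to0$, $\nrm{x-g}\to0$.

The composition of the population can be read from its reaction to fresh noise. Fix $\ell\ge1$, and draw $t$ uniformly from $\{0,\dots,T-\ell-1\}$, independently of everything else. Convergence in probability will include this draw. Define the $\F_t$-measurable sub-probability measure
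\[
\mu_t(\dd\theta)=\big[1-\tanh^2\big(\Gamma(1-\lambda)^\ell\Delta_\lambda(t)\big)\big]\pi_t(\dd\theta).
\]
We claim that
\be\label{moments}
K_k(\mu_t)\to\psi_k\quad\text{in probability},\qquad1\le k\le\ell .
\ee

The variable $X=\sum_{k=1}^\ell|x(t+\ell-k)|$ is bounded in probability. By Eq.~\req{selection}, the density of $\pi_{t+\ell}$ with respect to $\pi_t$ lies between $e^{-2\beta X/\sqrt N}$ and $e^{2\beta X/\sqrt N}$. As $|f_\Gamma|\le\sqrt N$, replacing $\pi_{t+\ell}$ by $\pi_t$ in $u(t+\ell)$ causes an error of at most $\sqrt N(e^{2\beta X/\sqrt N}-1)$. This vanishes in probability because $\beta\to0$. Next,
\[
L_\lambda x(t+\ell)=(1-\lambda)^\ell L_\lambda x(t)+\sum_{k=1}^\ell(1-\lambda)^{k-1}x(t+\ell-k).
\]
We expand $f_\Gamma$ to first order around the first term. The remainder is at most $\bar\Gamma^2X^2/\sqrt N$, and the linear term contributes $-\sum_{k\le\ell}K_k(\mu_t)x(t+\ell-k)$ to $u(t+\ell)$. In it we may replace $x$ by $g$, since $K_k(\mu_t)\le\bar\Gamma$. Inserting the result in Eq.~\req{y} and using $\nrm{y}\to0$, we obtain
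\be\label{fresh}
W_t+\sum_{k=1}^\ell\big(\psi_k-K_k(\mu_t)\big)\,g(t+\ell-k)\to0\quad\text{in probability},
\ee
where $W_t$ collects the $\F_t$-measurable terms.

Given $t$ and $\F_t$, the left-hand side is Gaussian with variance $\sigma_*^2\sum_{k\le\ell}(\psi_k-K_k(\mu_t))^2$. Whatever its mean, a Gaussian variable with standard deviation at least $\eps$ falls in $[-\eps/2,\eps/2]$ with probability less than $1/2$. Equation~\req{fresh} thus forces the variance to vanish in probability, which is Eq.~\req{moments}.

In particular, for every $\ell$ there is a sub-probability measure on $\Theta$ with $|K_k-\psi_k|\le1/\ell$ for all $k\le\ell$. By compactness these measures have a weak limit point, whose kernel is $\psi$. Placing the missing mass on a coin-tossing type gives $\pi_*$. Hence (iii) implies (i).

Finally we prove Eq.~\req{survive}. The measure $\nu$ is the $\lambda$-marginal of $\Gamma\pi_*$, and it is unique because moments determine a measure on $[0,1]$. Take $h(\lambda)=\lambda(1-\lambda)^{k-1}$ and $\ell=k+1$. By Eq.~\req{moments},
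\[
\int\Gamma h\,\dd\mu_t=K_k(\mu_t)-K_{k+1}(\mu_t)\to\psi_k-\psi_{k+1}=\int h\,\dd\nu
\]
in probability. Separating $\lambda<\eps$ from $\lambda\ge\eps$,
\[
0\le\int\Gamma h\,\dd(\pi_t-\mu_t)\le\bar\Gamma\eps+\bar\Gamma^2\,(L_\eps|x|)(t)/\sqrt N .
\]
The last term vanishes in probability and $\eps$ is arbitrary, so $\mu_t$ may be replaced by $\pi_t$. All these integrals are bounded, hence Eq.~\req{survive} holds for this $h$. Such functions span a uniformly dense subspace of the continuous functions vanishing at $0$. This completes the proof of Theorem~\ref{th:main}.\qed

\subsection{Gains}

Assume the equivalent conditions of Theorem~\ref{th:main}(a). The virtual gain of a type with $\lambda>0$ is $\avg{x f_\Gamma(L_\lambda x)}$. Its modulus is at most $\Gamma\nrm{x}\sqrt{H/N}/\lambda$, which tends to zero. The advantage of one finite memory over another, found in Ref.~\cite{MCZ} for fixed groups, is therefore absent in the selected population.

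Similarly $\avg{ux}\to0$, while $\avg{\eta x}=1-\avg{m^2}\to1$. Since the total loss per step is $\sigma^2$, the actual gains of a speculator and of a producer satisfy
\be
-\avg{a_iA}\to-1,\qquad-\avg{\xi_jA}\to-\frac{\sigma_*^2-1}{\phi}.
\ee
Against coin tossers a producer would gain $-1$. By Jensen's inequality, $\sigma_*^2<1+\phi$ unless $\xi$ is uncorrelated. The whole benefit of the competition between timescales thus goes to the producers.

\section{Order-splitting producers}

We now turn to producers whose autocorrelation is a mixture of decaying exponentials,
\be\label{cm}
c(k)=\int(1-\lambda)^{|k|}\rho(\dd\lambda),\qquad\rho\text{ a probability measure on }(0,1].
\ee
Every such $c$ arises from order splitting as modelled in Ref.~\cite{LMF}. Let a producer draw a fair sign, repeat it for a random duration $\mathcal L$, and start afresh, with
\[
P(\mathcal L>j)=\frac{c(j)-c(j+1)}{1-c(1)} .
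\]
In the stationary state, two times at distance $k$ belong to the same order with probability $\sum_{j\ge k}P(\mathcal L>j)/\E\mathcal L=c(k)$, which is then the autocorrelation. The sign and the remaining duration form an irreducible, aperiodic, positive recurrent Markov chain, so $\xi$ is absolutely regular. The Pareto law $P(\mathcal L>j)=(1+j)^{-1-\gamma}$ corresponds to $\rho(\dd\lambda)\propto|\ln(1-\lambda)|^\gamma\,\dd\lambda/\lambda$, and gives $c(k)\sim c_0k^{-\gamma}$.

\begin{theorem}\label{th:split}
In the game of Section~II, assume Eq.~\req{cm} and that $\Theta$ contains $\{\Gamma_0\}\times[0,1]$ for some $\Gamma_0\ge1$. Let $\beta\to0$ and $\beta T/N\to\infty$.

(a) We have $H/N\to0$ and $\sigma^2/N\to\sigma_*^2$, and Eq.~\req{survive} holds with
\be\label{nu}
\nu(\dd\lambda)=\frac{\phi\,(1-\lambda)}{\sigma_*^2\,\psi(1-\lambda)}\,\rho(\dd\lambda).
\ee
Moreover $\kappa(\pi_*)<1/2$.

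(b) Suppose in addition that $c(k)\sim c_0k^{-\gamma}$ with $c_0>0$ and $0<\gamma<1$. Define $G$ by $\sum_{k\ge0}G(k)z^k=1/[(1-z)\psi(z)]$, and let $p(t)=\sum_{t'\le t}G(t-t')w(t')$. Then
\be\label{prop}
\nrm{x(t)-[p(t)-p(t-1)]}\to0,
\ee
and there are constants $C_1,C_2>0$ such that, as $\tau,k\to\infty$,
\be\label{tails}
\nu\big((0,1/\tau]\big)\sim C_1\,\tau^{-(1+\gamma)/2},\qquad G(k)\sim C_2\,k^{-(1-\gamma)/2}.
\ee
\end{theorem}

Equation~\req{prop} says that price changes are those of the propagator model \cite{BGPW} with impact kernel $G$.

\subsection{Distribution of memories}

A covariance of the form \req{cm} is known to have moving-average coefficients of the same form; see Ref.~\cite{Inoue}. We give a direct derivation, which yields Eq.~\req{nu}.

Write $q=1-\lambda$, and let $P_q(\omega)=(1-q^2)/|1-qe^{i\omega}|^2$ be the Poisson kernel. Then $S=P_0+\phi\int P_q\,\dd\rho$. On the unit circle, $\overline\psi=S/(\sigma_*^2\psi)$. By Eq.~\req{floor}, $z^k/\psi(z)$ is bounded and analytic in the disc, so it is the Poisson integral of its boundary values. Therefore, for $k\ge0$,
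\be\label{poisson}
\psi_k=\int_{-\pi}^\pi\frac{S(\omega)\,e^{ik\omega}}{\sigma_*^2\,\psi(e^{i\omega})}\frac{\dd\omega}{2\pi}
=\frac{1}{\sigma_*^2}\Big[\delta_{k,0}+\phi\int\frac{q^k}{\psi(q)}\,\dd\rho\Big].
\ee
For $k\ge1$ this reads $\psi_k=\int q^{k-1}\dd\nu$, with $\nu$ given by Eq.~\req{nu}. For $k=0$ it shows that $\phi\rho/(\sigma_*^2\psi)$ has total mass $1-\sigma_*^{-2}<1$. Hence $\nu$ has mass less than $1$ and, as $q/(1+q)\le1/2$, we have $\int\dd\nu/(2-\lambda)<1/2$.

Place the measure $\nu/\Gamma_0$ on $\{\Gamma_0\}\times[0,1]$ and the remaining mass on coin tossing. This gives a $\pi_*$ satisfying (i), and part (a) follows from Theorem~\ref{th:main}.

If the only reaction rates are $0$ and $1$, then $\nu(\dd\lambda)$ is simply the fraction of speculators who react, with forgetting rate in $\dd\lambda$. By Eq.~\req{nu} they occupy exactly the timescales $\lambda<1$ of the producers. Conversely, suppose that $\rho$ has infinite support and that only finitely many memories are available. Uniqueness of $\nu$ then rules out (i), so $\liminf H/N>0$. In that case efficiency requires infinitely many timescales.

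\subsection{Long memory}

We now prove part (b). For $0<|\omega|\le\pi$ the function $S_\xi=\int P_q\,\dd\rho$ is continuous and equals $1+2\sum_{k\ge1}c(k)\cos k\omega$. Since $c$ decreases, summation by parts shows that the terms $k>R/|\omega|$ contribute $O(R^{-\gamma}|\omega|^{\gamma-1})$. The other terms form a Riemann sum. Letting $\omega\to0$ and then $R\to\infty$,
\[
S(\omega)\sim B|\omega|^{\gamma-1},\qquad B=2\phi c_0\int_0^\infty r^{-\gamma}\cos r\,\dd r>0 .
\]
Thus $\ln S-\ln B-(\gamma-1)\ln|1-e^{i\omega}|$ is bounded and tends to zero as $\omega\to0$. Its Poisson integral tends to zero as $q\uparrow1$. By Eq.~\req{outer}, the Poisson integral of $\ln S$ is $\ln(\sigma_*^2\psi(q)^2)$, while that of $\ln|1-e^{i\omega}|$ is $\ln(1-q)$. Hence
\be\label{psiasym}
\sigma_*\psi(1-\lambda)\sim\sqrt B\,\lambda^{-(1-\gamma)/2}\qquad(\lambda\downarrow0).
\ee

Karamata's Tauberian theorem \cite[Sec.~XIII.5]{Feller} turns $c(k)\sim c_0k^{-\gamma}$ into $\rho((0,\lambda])\sim C\lambda^\gamma$ with $C>0$. By Eqs.~\req{nu} and \req{psiasym}, the density $\dd\nu/\dd\rho$ is asymptotic to a positive multiple of $\lambda^{(1-\gamma)/2}$. An integration by parts gives the first relation in Eq.~\req{tails}.

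Equation~\req{poisson} exhibits $(\psi_k)_{k\ge0}$ as the moments of a probability measure on $[0,1)$ that is not concentrated at $0$. The sequence is therefore positive and log-convex, with $\psi_0=1$. For such a sequence Kaluza's theorem \cite{Kaluza} states that
\[
1/\psi(z)=1-\sum_{k\ge1}b_kz^k,\qquad b_k\ge0 .
\]
Equation~\req{psiasym} gives $\sum b_k=1$. Thus $G(k)=1-b_1-\dots-b_k$ is non-negative and non-increasing, and its generating function is asymptotic to $\sigma_*B^{-1/2}(1-z)^{-(1+\gamma)/2}$ as $z\uparrow1$. The Tauberian theorem for power series with monotone coefficients \cite[Sec.~XIII.5]{Feller} gives the second relation in Eq.~\req{tails}.

Lastly, applying the filter $1/\psi$ to Eq.~\req{wold},
\[
p(t)-p(t-1)=w(t)-\sum_kb_kw(t-k)=g(t)+\delta(t)-\sum_kb_k\delta(t-k).
\]
This differs from $x=y+g+\delta$ by at most $\nrm{y}+\nrm{\delta}$ in norm, which proves Eq.~\req{prop} and Theorem~\ref{th:split}.\qed

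\section{Conclusions and remarks}

One number, the population average $\kappa$ of $\Gamma/(2-\lambda)$, governs both the frozen and the evolving game. In the first, $\kappa=1$ is the threshold of instability. In the second, a population that forecasts optimally would outperform the actual one by at least a fraction $1-\kappa$ of the predictability per speculator. Such a population always has $\kappa<1$, so slow selection removes the predictability whenever it is available. Against the long-memory producers of Theorem~\ref{th:split} no single timescale wins: infinitely many coexist, in the proportions that give the critical impact exponent.

The implication (i)$\Rightarrow$(ii) is robust. Its proof constrains the comparison population $\pi$, but uses only $|m_\theta|\le1$ about the other types. It remains valid if part of the initial weight is given to arbitrary further rules based on past outcomes, such as trend followers or look-up tables.

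The results have limits. The exponent $\gamma$ is an input, since producers do not adapt, whereas the argument of Ref.~\cite{BKP} lets both sides adjust. Selection is slow, trading is free, and the statements are time averages as $N\to\infty$. They do not control price changes over arbitrary horizons growing with $N$, nor the weight of types whose memory diverges with $N$. When condition (i) fails, we have shown that predictability persists, but not whether the population settles.

\appendix
\section{Gaussian innovations}

We prove Lemma~\ref{le:gauss}. A central limit theorem over fixed time windows is not enough, because forecasts may use the whole past. We show instead that the flow, slightly smoothed, has vanishing relative entropy per time step with respect to a Gaussian sequence.

\subsection{Producers}

We first show that $(\zeta(t))_{t<T}$ can be coupled with a centred Gaussian vector $\zeta^*$ of covariance $\phi\,c(t-t')$ in such a way that
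\be\label{couple}
\nrm{\zeta-\zeta^*}\to0 .
\ee

Cut $\{0,\dots,T-1\}$ into blocks of length $\ell$, each followed by a gap of length $n$, and a remainder shorter than $\ell+n$. Berbee's coupling lemma \cite{Berbee} provides mutually independent blocks, each with the law of the corresponding block of $\xi$ and differing from it with probability at most $\vartheta(n)$. Let $\xi'$ consist of these blocks, with zeros elsewhere. Then
\[
\nrm{\xi-\xi'}^2\le4\vartheta(n)+n/\ell+(\ell+n)/T=:\eps^2 .
\]
Do this independently for every producer, and put $\zeta'=\sum_j\xi'_j/\sqrt N$. The differences $\xi_j-\xi_j'$ are independent and centred, so $\nrm{\zeta-\zeta'}\le\sqrt\phi\,\eps$. Let $(\zeta^*,\zeta'^*)$ be centred Gaussian, with $\phi$ times the covariance of $(\xi,\xi')$. Then also $\nrm{\zeta^*-\zeta'^*}\le\sqrt\phi\,\eps$.

Both $\zeta'$ and $\zeta'^*$ have independent, identically distributed blocks. By the central limit theorem in $\mathbb R^\ell$ and the convergence of second moments, the quadratic Wasserstein distance between their block laws tends to zero. They can thus be coupled block by block with $\nrm{\zeta'-\zeta'^*}\to0$. By the triangle inequality for this distance, an optimal coupling of $\zeta$ and $\zeta^*$ has
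\[
\limsup\nrm{\zeta-\zeta^*}^2\le4\phi\,(4\vartheta(n)+n/\ell).
\]
Letting $\ell\to\infty$ and then $n\to\infty$ proves Eq.~\req{couple}. We realise this coupling independently of the speculators' random draws and of $V$.

\subsection{Relative entropy}

Put $\tilde w=w+V/\sqrt N$ and $\tilde\eta=\eta+V/\sqrt N$. The parity of $A(t)$ is fixed, so $A(t)+V(t)=\sqrt N(u(t)+\tilde w(t))$ determines both $A(t)$ and $V(t)$. By induction, $\F_t$ is generated by $\tilde w(0),\dots,\tilde w(t-1)$.

Let $\mathbb P$ be the law of $(\tilde w(t))_{t<T}$. Let $\mathbb Q$ be the law of $\zeta^*$ plus an independent standard Gaussian white noise; it is stationary Gaussian with spectral density $S$. We claim that
\be\label{entropy}
D(\mathbb P|\mathbb Q)=o(T).
\ee

Given $\zeta$, $\zeta^*$ and $\F_t$, the variable $\tilde\eta(t)$ is centred, and its law depends only on $N$ and $m=m(t)$. Its density is constant on intervals of length $2/\sqrt N$. Its relative entropy with respect to the standard Gaussian law is therefore
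\[
I_N(m)=\frac12\ln\frac{\pi N}2-\mathcal S_N(m)+\frac12\Big(1-m^2+\frac1{3N}\Big),
\]
where $\mathcal S_N(m)\ge0$ is the entropy of the binomial law with parameters $N$ and $(1+m)/2$. Thus $I_N(m)=O(\ln N)$ uniformly in $m$. The classical estimate
\[
\mathcal S_N(m)=\tfrac12\ln\big(\pi eN(1-m^2)/2\big)+o(1),
\]
uniform for $|m|\le1/2$ (see e.g.\ Ref.~\cite{ALY}), shows that $I_N(m)\to0$ uniformly for $|m|\le N^{-1/4}$. The time-averaged probability that $|m(t)|>N^{-1/4}$ is at most $\nrm{u}^2/\sqrt N$. Hence $\avg{I_N(m)}\to0$.

Now condition both laws on $(\zeta,\zeta^*)$. Under the second, the coordinates become independent Gaussians with means $\zeta^*(t)$ and variance one. Joint convexity of relative entropy and the chain rule give
\[
D(\mathbb P|\mathbb Q)/T\le\avg{I_N(m)}+\tfrac12\nrm{\zeta-\zeta^*}^2,
\]
which proves Eq.~\req{entropy}.

\subsection{Innovations}

Let $e(t)$ be $\tilde w(t)$ minus its best linear predictor under $\mathbb Q$ from $\tilde w(0),\dots,\tilde w(t-1)$. This is a linear form whose coefficients do not depend on $N$. Under $\mathbb Q$, $e(t)$ is centred Gaussian and independent of the past, and its variance $\sigma_t^2$ decreases to $\sigma_*^2$. Let $D_t$ be the relative entropy of the conditional law of $e(t)$ given $\F_t$, under $\mathbb P$, with respect to this Gaussian law. By the chain rule, $\avg{D_t}=D(\mathbb P|\mathbb Q)/T\to0$.

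This conditional law has a density, so its distribution function $\Phi_t$ is continuous. With $\Phi$ the standard Gaussian distribution function, define
\[
g(t)=\sigma_*\,\Phi^{-1}\big(\Phi_t(e(t))\big).
\]
Then $g(t)$ is $\F_{t+1}$-measurable, independent of $\F_t$, and centred Gaussian with variance $\sigma_*^2$. Talagrand's inequality \cite{Talagrand} bounds the squared quadratic Wasserstein distance to a Gaussian law by twice its variance times the relative entropy. On the line the monotone coupling is optimal, so
\[
\E\big[(e(t)-\sigma_tg(t)/\sigma_*)^2\,\big|\,\F_t\big]\le2\sigma_t^2D_t .
\]
As $\sigma_t\to\sigma_*$ and $T\to\infty$, it follows that $\nrm{e-g}\to0$.

It remains to reconstruct $w$. The $\eta(t)$ are orthogonal to one another and to $\zeta$, with variances at most one, and $M/N\le\phi$. The smoothing adds a white noise of variance $1/(3N)$. Hence, for deterministic coefficients $\alpha_t$,
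\be\label{transfer}
\E_{\mathbb P}\Big(\sum_t\alpha_t\tilde w(t)\Big)^2\le2\,\E_{\mathbb Q}\Big(\sum_t\alpha_t\tilde w(t)\Big)^2 .
\ee

Extend $\mathbb Q$ to all integer times, with prediction errors $\varepsilon(t)$ from the infinite past. Then $\E_{\mathbb Q}(e(t)-\varepsilon(t))^2=\sigma_t^2-\sigma_*^2\to0$. For fixed $\ell$, the $\mathbb Q$-variance of the linear form $\tilde w(t)-\sum_{k\le\ell}\psi_ke(t-k)$ therefore tends, as $t\to\infty$, to $r_\ell^2=\sigma_*^2\sum_{k>\ell}\psi_k^2$. Now write
\[
\delta(t)=-\frac{V(t)}{\sqrt N}+\Big[\tilde w(t)-\sum_{k\le\ell}\psi_ke(t-k)\Big]+\sum_{k\le\ell}\psi_k\,(e-g)(t-k)-\sum_{k>\ell}\psi_kg(t-k).
\]
The first and third terms vanish in norm. By Eq.~\req{transfer}, the second has norm at most $\sqrt2\,r_\ell+o(1)$. The fourth has norm at most $r_\ell$, by independence of the $g(t)$. Thus $\limsup\nrm{\delta}\le(1+\sqrt2)\,r_\ell$ for every $\ell$. Since $r_\ell\to0$, the lemma is proved.\qed

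\end{document}
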